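# MINQ8 with two safeguards: finite termination for semidefinite and bounded indefinite quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Huyer and Neumaier proved that their algorithm MINQ8 for bound constrained quadratic programming terminates if the Hessian is positive definite, the active set heuristic is switched off ($\kappa=0$), and no regularization is used ($\delta_1=0$). We remove the first two hypotheses. We use exact arithmetic, $\delta_1=0$, any fixed $\kappa\ge0$, and two safeguards, which concern only singular subspace systems and nonpositive diagonal Hessian entries. The algorithm then (i) stops at a Kuhn–Tucker point for every symmetric Hessian, provided the objective is bounded below on the box, (ii) finds a minimizer or a ray of infinite descent in $2^{O(n)}$ iterations for every convex problem in $n$ variables, and (iii) needs a number of iterations polynomial in $n$ and the condition number if the Hessian is positive definite. Examples show that exponential growth in (ii) is unavoidable and that neither the safeguards nor $\delta_1=0$ can be omitted. In particular, the published algorithm with its default $\kappa$ can run forever without approaching a Kuhn–Tucker point.

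**Keywords** Bound constrained quadratic programming · Indefinite Hessian · Finite termination · Active set estimate · Certificate of infeasibility

## 1 Introduction

This paper is about the problem

$$\min\ f(x):=c^Tx+\tfrac12x^TGx\qquad\text{s.t. } x\in\mathbf x:=[\underline x,\overline x].\tag{1}$$

Here $G\in\mathbb R^{n\times n}$ is symmetric with arbitrary inertia, and $-\infty\le\underline x_i<\overline x_i\le\infty$. Already on the unit box, computing a Kuhn–Tucker point of (1) is CLS-complete; see Fearnley et al. [7].

Many active set methods are known to terminate without a nondegeneracy assumption. Calamai and Moré [2] treat general quadratic programs, Friedlander and Martínez [8] convex problems with a possibly singular Hessian, and Dostál [5] strictly convex ones. These methods leave a face only after optimizing over it, exactly or to a controlled accuracy. Other methods, such as those of Bertsekas [1] and Facchinei et al. [6], work with an *estimate* of the active set. Their local analysis rests on second order sufficient conditions at the limit point.

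Explicit iteration bounds are rarer. For nonnegative least squares, Fujishige et al. [9] give bounds that are polynomial in the dimension and a circuit imbalance measure. De Loera et al. [3] prove an exponential lower bound for the related method of Wolfe. Disser and Mosis [4] connect that method with the simplex method and carry a lower bound over to the Lawson–Hanson algorithm.

The algorithm MINQ8 of Huyer and Neumaier [10] estimates the active set by a heuristic with a parameter $\kappa\ge0$. It may also regularize its linear systems with a parameter $\delta_1\ge0$. Their main result [10, Theorem 2] states that MINQ8 finds the minimizer in finitely many iterations if $G$ is positive definite and $\kappa=\delta_1=0$. This covers neither the default $\kappa=0.5$, nor indefinite problems, nor the singular dual problems through which MINQ8 handles general linear constraints. Whether infinite runs occur in these cases is left open in [10].

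The obstacle is that for $\kappa>0$ bounds are freed at points that need not be stationary on their face. A face may therefore recur, and counting faces does not suffice. We use instead that the function value at such a point is at most the critical value of the estimated face, and we study how this deficit develops.

All positive results below assume exact arithmetic, $\delta_1=0$, and the safeguards (S1) and (S2) of Sect. 2. They hold for every $\kappa\ge0$ and require no strict complementarity. The safeguards never act if $G$ has a positive diagonal and nonzero principal minors, so for such matrices, definite or not, the results apply to the published algorithm.

Section 2 describes the algorithm. In Sect. 3 we prove finite termination for every symmetric $G$ when $f$ is bounded below on $\mathbf x$ (Theorem 1). We then give an iteration bound depending only on $n$ and $\kappa$ for positive semidefinite $G$ (Theorem 2), and a bound polynomial in $n$ and the condition number for positive definite $G$ (Theorem 3). Section 4 treats general linear constraints. Section 5 contains the counterexamples and an exponential lower bound.

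## 2 The safeguarded MINQ8 algorithm

We follow the pseudocode of [10] in exact arithmetic, with $\delta_1=0$, zero stopping tolerance and no iteration limit. As there, a subprogram accepts a new point only if $f$ strictly decreases. If $f$ is unbounded below along a feasible coordinate ray or search ray under inspection, the algorithm stops and returns this **ray of infinite descent**.

*Notation.* The gradient is $g(x):=c+Gx$, the $i$th unit vector is $e^i$, and $\|\cdot\|$ is the Euclidean norm. Index sets as subscripts select subvectors and submatrices. A variable is **active** if it equals one of its bounds.

We scale the variables so that $G_{i,i}=1$ whenever $G_{i,i}>0$. This is only a device of the analysis, since the properties of the subprograms that we use survive rescaling. The **coordinate residual** at $x\in\mathbf x$ is

$$r_i(x):=\begin{cases}\operatorname{median}\,(\underline x_i-x_i,\,-g_i(x),\,\overline x_i-x_i)&\text{if }G_{i,i}=1,\\ 0&\text{if }G_{i,i}\le0.\end{cases}\tag{2}$$

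For $G_{i,i}=1$ this is the optimal feasible step along $e^i$. Clearly $|r_i|\le|g_i|$ and

$$|r_i(x)-r_i(x')|\le\max\big(|x_i-x_i'|,\ |g_i(x)-g_i(x')|\big).\tag{3}$$

### 2.1 `fixbounds`

This subprogram moves single variables to bounds as long as that lowers $f$. It is finite since it can reach at most $3^n$ points, and it makes no variable inactive.

Let $i$ be inactive at its output $x$. Then $G_{i,i}<0$ is impossible, and $G_{i,i}=0$ forces $g_i(x)=0$. If $G_{i,i}=1$, the step $-g_i(x)$ is feasible, because a bound blocking it would give a lower value. Hence

$$r_i(x)=-g_i(x)\quad\text{for all inactive }i.\tag{4}$$

### 2.2 The extended active set

Let $x$ be the output of `fixbounds`. For active $i$ put $\beta_i:=x_i$. For inactive $i$ with $G_{i,i}=1$, let $\beta_i$ be the finite bound of $x_i$ that gives the lower function value, if there is a finite bound. Let $J$ consist of those inactive $i$ for which

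$$f\big(x+(\beta_i-x_i)e^i\big)-f(x)\le\tfrac12\kappa\,g_i(x)^2 .$$

The **extended active set** $K$ consists of $J$ and the active indices, and $I$ is its complement. Inactive variables with $G_{i,i}=0$, for which the test in [10] is undefined, belong to $I$.

The test is equivalent to $(\beta_i-x_i+g_i)^2\le(1+\kappa)g_i^2$. Therefore

$$|\beta_i-x_i|\le\omega\,|g_i(x)|\quad(i\in J),\qquad\omega:=1+\sqrt{1+\kappa}\ge2.\tag{5}$$

Section 3 uses nothing else about the test. Its results thus hold for every active set estimate that satisfies (5) with some $\omega\ge2$.

### 2.3 `reductionstep` and `subspacestep`

In [10] the Hessian is given as $G=A^TDA$, where $A$ has $m$ rows, and `reductionstep` is called if $|I|>m$. We need only two of its properties. It moves inactive variables along null vectors of $G$, and if it changes $x$ or $I$, it creates a new active variable.

The subprogram `subspacestep` puts $p_K:=\beta_K-x_K$, solves

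$$G_{I,I}\,p_I=h:=-g_I(x)-G_{I,K}(\beta_K-x_K),\tag{6}$$

and minimizes $f(x+\alpha p)$ over all feasible $\alpha\in\mathbb R$. In [10] the step is skipped if (6) has no well-defined solution. We replace that rule by the first safeguard.

**(S1)** If (6) is solvable, take the solution of minimal norm. Otherwise take $p_K=0$ and any $p_I$ with $G_{I,I}p_I=0$ and $h^Tp_I>0$, for instance the least squares residual of (6).

About the minimal norm solution we use only that $\|p_I\|\le C\|h\|$ for a constant $C$ depending on the problem.

### 2.4 `freebounds`

This subprogram makes an exact two-sided line search along the vector of optimal coordinate steps. In [10] a variable with $G_{i,i}\le0$ contributes the step to its better bound. The second safeguard leaves such moves to `fixbounds`.

**(S2)** At the point $y$, `freebounds` searches along $r(y)$.

### 2.5 The algorithm as a whole

```
f_old = ∞
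repeat
    x = fixbounds(x);  x_fb = x;  compute I and K
    if |I| > m then x = reductionstep(x)
    x = subspacestep(x)
    if x and x_fb have the same active variables then
        if f(x) = f_old then return x
        f_old = f(x);  x = freebounds(x)
```

**Algorithm 1:** MINQ8 with $\delta_1=0$, (S1) and (S2), started at any $x\in\mathbf x$

An iteration is **major** if it reaches the comparison with $f_{\rm old}$. Every other completed iteration increases the number of active variables, so at most $n$ of them occur in a row. A run with $N$ major iterations thus has at most $(n+1)(N+1)$ iterations.

In the $k$th major iteration let $x^k$, $y^k$ and $z^k$ be the outputs of `fixbounds`, `subspacestep` and `freebounds`. Here `reductionstep` has no effect. Unless this iteration is the last one, we have

$$f(x^k)\ge f(y^k)\ge f(z^k)\ge f(x^{k+1}),\qquad f(y^k)<f(y^{k-1}),\tag{7}$$

as far as these points are defined. We omit $k$ when discussing a single iteration.

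## 3 Termination and iteration bounds

The **estimated face** of an iteration is the affine space $F:=\{u\in\mathbb R^n\mid u_K=\beta_K\}$. There are at most $3^n$ such spaces. We call $u\in F$ **critical** if $g_I(u)=0$; it need not be feasible. For two critical points,

$$f(u')-f(u)=\tfrac12\big(g(u)+g(u')\big)^T(u'-u)=0,$$

so they share a value $v(F)$. The system (6) is solvable exactly when $F$ has a critical point, and then $x+p$ is one.

**Lemma 1** *Consider a major iteration, and write $y=x+\alpha p$ and $q:=p^TGp$. If $F$ has a critical point, then $q\ge0$ and*

$$f(x)-f(y)=\tfrac12\alpha^2q,\qquad v(F)-f(y)=\tfrac12(1-\alpha)^2q.\tag{8}$$

*Otherwise $y=x$, and $G$ is not positive semidefinite.*

*Proof* The direction $p$ is supported on the variables inactive at $x$, and these are still inactive at $y$. So $\alpha$ is an unconstrained local minimizer of $t\mapsto f(x+tp)$. Hence $q\ge0$ and

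$$f(x+tp)=f(y)+\tfrac12q(t-\alpha)^2\quad\text{for all }t\in\mathbb R.$$

If $F$ has a critical point, then $t=0$ and $t=1$ give (8).

Otherwise (S1) gives $q=0$, so $f$ is constant on the line and $y=x$. If $G$ were positive semidefinite, $q=0$ would imply $Gp=0$. Then $g(x)^Tp=-h^Tp_I<0$, a contradiction. □

Next comes the standard sufficient decrease estimate for a projected gradient step. Put $L:=\max(1,\lambda_{\max}(G))$.

**Lemma 2** *Let `freebounds` take $y$ to $z$. If $y+d\in\mathbf x$ and $d_i=0$ whenever $G_{i,i}\le0$, then*

$$f(y)-f(z)\ge-\frac1L\Big(g(y)^Td+\tfrac12\|d\|^2\Big).$$

*Moreover, $f(y)-f(z)\ge\|r(y)\|^2/(2L)$.*

*Proof* Write $r=r(y)$ and $g=g(y)$. The point $y+r/L$ is feasible, and its value is at most $f(y)+(g^Tr+\frac12\|r\|^2)/L$. By (2), $r$ minimizes $g^Td+\frac12\|d\|^2$ among the admissible $d$, and $g^Tr\le-\|r\|^2$. □

We can now prove the main result. As in the work of Luo and Tseng [12], we argue with critical values, so that the iterates need not be bounded.

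**Theorem 1** *Let $G$ be any symmetric matrix and let $\kappa\ge0$. Either Algorithm 1 stops after finitely many iterations with a Kuhn–Tucker point or a ray of infinite descent, or its function values tend to $-\infty$. In particular, it stops at a Kuhn–Tucker point whenever $f$ is bounded below on $\mathbf x$.*

*Proof* Suppose that a point $y$ is returned. Then nothing has moved since the previous major iteration, so $y$ is left unchanged by both `freebounds` and `fixbounds`. Lemma 2 gives $r(y)=0$, which is the Kuhn–Tucker condition for the variables with $G_{i,i}=1$. Along every other coordinate $f$ is concave and `fixbounds` finds no improvement, so $y_i$ is optimal along that coordinate. Thus $y$ is a Kuhn–Tucker point.

Now suppose that the run is infinite and its function values are bounded below. By (7) and Lemma 2,

$$f(x^k)-f(y^k)\to0,\qquad r(y^k)\to0.\tag{9}$$

Restrict $k$ to an infinite set of major iterations with the same estimated face $F$. Below, $C_1,C_2,C_3$ are independent of $k$. By (4) and (5), the right-hand sides in (6) satisfy

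$$\|h^k\|\le C_1\|r(x^k)\|.$$

Assume first that $F$ has no critical point. Then $x^k=y^k$ by Lemma 1, and so $h^k\to0$. But

$$h^k=-(c_I+G_{I,K}\beta_K)-G_{I,I}x_I^k$$

has a fixed positive distance from the range of $G_{I,I}$, a contradiction.

So $F$ has a critical point, and $\|p^k\|\le C_2\|r(x^k)\|$ by (5) and (S1). By (7) and (8), the numbers

$$v(F)-f(y^k)=\tfrac12(1-\alpha_k)^2q_k\tag{10}$$

are nonnegative and strictly increasing. Apart from the first one, they are therefore bounded away from zero. On the other hand, $\alpha_k^2q_k\to0$ by (8) and (9). Hence $\alpha_k/(1-\alpha_k)\to0$, that is, $\alpha_k\to0$.

Since $r$ is Lipschitz continuous by (3),

$$\|r(x^k)\|\le\|r(y^k)\|+C_3|\alpha_k|\,\|r(x^k)\|.$$

With (9) this gives $r(x^k)\to0$, hence $p^k\to0$ and $q_k\to0$. So (10) tends to zero, a contradiction. □

For the rest of this section $G$ is positive semidefinite. Then $|G_{i,j}|\le1$, $L\le n$, and $\|Gd\|^2\le n\,d^TGd$ for all $d$. A variable with $G_{i,i}=0$ has a zero column and influences neither $g$ nor $r$. By Lemma 1, $u:=x+p$ is critical in every major iteration. We use the constants

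$$\Theta:=3n\omega,\qquad\Gamma:=48n^2\omega^2,\qquad\gamma:=(2n+1)^{2n},\qquad M:=2n^2(2\gamma)^{2n+2}.$$

The next lemma implies that the deficit $v(F)-f(x)$ grows geometrically when a face recurs, and it also bounds the deficit from above.

**Lemma 3** *Let $G$ be positive semidefinite. Consider a major iteration with $\Delta:=v(F)-f(x)\ge0$, and put $\lambda:=\|g_J(u)\|$ and $R:=\|g_J(x)\|$. Then*

$$\lambda\le\Theta R,\qquad\Delta\le\omega\Theta\lambda^2.$$

*If the iteration is not the last one, then also $\Delta\le\Gamma\,(f(x)-f(z))$.*

*Proof* Expanding $f$ at $u$ and using (5), we get

$$\Delta+\tfrac12q=g(u)^Tp=g_J(u)^Tp_J\le\omega\lambda R.$$

Hence $(R-\lambda)^2\le\|Gp\|^2\le nq\le2n\omega\lambda R$, and so $R^2+\lambda^2\le\Theta\lambda R$. This yields $\lambda\le\Theta R$, $R\le\Theta\lambda$, and

$$\Delta\le\omega\Theta\min(\lambda^2,R^2).\tag{11}$$

For the last claim, suppose first that $|\alpha|>1/(2\omega)$. Then (8) gives

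$$\Delta\le\tfrac12(1-\alpha)^2q\le(1+2\omega)^2\big(f(x)-f(y)\big)\le\Gamma\big(f(x)-f(z)\big).$$

If $|\alpha|\le1/(2\omega)$, then $\|\alpha p_J\|\le R/2$. By (3), (4), (8) and Lemma 2,

$$\begin{aligned}R=\|r_J(x)\|&\le\|r(y)\|+\|\alpha p_J\|+\|\alpha Gp\|\\&\le\sqrt{2n(f(y)-f(z))}+\tfrac12R+\sqrt{2n(f(x)-f(y))}.\end{aligned}$$

Thus $R^2\le16n(f(x)-f(z))$, and (11) completes the proof. □

A lower bound on the deficit comes from the steps preceding the iteration. The constant $M$ is large, but only its logarithm will matter.

**Lemma 4** *If $G$ is positive semidefinite and $k\ge2$, then $\|r(x^k)\|^2\le M\,(f(y^{k-1})-f(x^k))$.*

*Proof* Put $\rho(x):=\|r(x)\|_\infty$ and $\eta:=\sqrt{2n(f(y^{k-1})-f(x^k))}$. Lemma 2 gives $\rho(y^{k-1})\le\eta$.

The passage from $y^{k-1}$ to $x^k$ has at most $n+1$ stages, each consisting of a search followed by `fixbounds`. The first search is `freebounds`. Each later one is `subspacestep`, possibly preceded by `reductionstep`.

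*A search increases $\rho$ by at most $\eta$.* If an exact line search makes the step $d$, the slope along $d$ at its end point is nonpositive. So $f$ decreases by at least $\frac12d^TGd\ge\|Gd\|^2/(2n)$. Since `reductionstep` preserves the gradient, the search changes the gradient by at most $\eta$.

It remains to check that, with the gradient in (2) held fixed, the change of position increases no $|r_i|$. Only indices with $G_{i,i}=1$ matter. If $r_i=-g_i$ at the start, this follows from $|r_i|\le|g_i|$. Otherwise there are two cases. In `freebounds`, where the step length is nonnegative by convexity, the variable moves towards the bound at distance $|r_i|$. In a later search it is active by (4) and does not move.

*A call of `fixbounds` multiplies $\rho$ by at most $\gamma$.* Let $x'$ be its input. Let $\sigma$ be the largest displacement $|x_i-x_i'|$ seen so far in the call among the variables with $G_{i,i}=1$. By (3), the current value of $\rho$ is at most $U:=\rho(x')+n\sigma$. An improving move of such a variable has length at most $2|r_i|\le2U$, so it multiplies $U$ by at most $2n+1$. Moreover, $U$ grows only when some variable reaches one of its two bounds for the first time in the call. This happens at most $2n$ times.

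By induction, $\rho\le(2\gamma)^j\eta$ after $j$ stages. The claim follows from $\|r\|^2\le n\rho^2$. □

**Theorem 2** *Let $G$ be positive semidefinite and let $\kappa\ge0$. For every linear term, box and feasible starting point, Algorithm 1 stops with a global minimizer or a ray of infinite descent after at most*

$$3^n\big(2+n+2n\Gamma\ln(n\omega\Theta^3M)\big)$$

*major iterations. For fixed $\kappa$, the total number of iterations is $O(3^nn^6\log n)$.*

*Proof* Let $k_1<k_2<\cdots$ be the major iterations with a given estimated face $F$, and put $\Delta_j:=v(F)-f(x^{k_j})$. Two critical points $u,u'$ of $F$ satisfy $(u'-u)^TG(u'-u)=0$, hence $g(u)=g(u')$. So the vector $g(u)$ depends only on $F$.

For $j\ge2$, (7) and (8) give $v(F)\ge f(y^{k_1})\ge f(y^{k_j-1})$. By Lemma 4 and (4), $\Delta_j\ge R^2/M\ge0$, where $R$ belongs to iteration $k_j$. Lemma 3 therefore applies. With $\ell:=\|g_J(u)\|_\infty$ we have $\ell^2\le\lambda^2\le n\ell^2$, so

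$$\frac{\ell^2}{\Theta^2M}\le\Delta_j\le n\omega\Theta\,\ell^2.\tag{12}$$

For $j\ge3$, (7) gives $\Delta_j>0$ and thus $\ell>0$. Although $J$ may vary with $j$, the number $\ell$ is one of the $n$ numbers $|g_i(u)|$. So these $\Delta_j$ lie in a union of at most $n$ intervals of the form (12).

By the last claim of Lemma 3, $\Delta_{j+1}\ge(1+1/\Gamma)\Delta_j$ for $j\ge2$. Each interval therefore contains at most $1+2\Gamma\ln(n\omega\Theta^3M)$ of the $\Delta_j$. Summing over intervals and faces gives the bound.

A returned point is a Kuhn–Tucker point by Theorem 1, hence a global minimizer. The last assertion follows from $\ln M=O(n^2\log n)$. □

In the positive definite setting of [10, Theorem 2], the exponential factor can be traded for the condition number. The combination of linear convergence with a proximity argument follows Fujishige et al. [9]. Their bound allows singular least squares problems, but is proved for one-sided bounds and for methods that free bounds only at minimizers of a face.

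**Theorem 3** *Let $G$ be positive definite, let $\chi$ be its condition number after scaling to unit diagonal, and let $\kappa\ge0$. For every linear term, box and feasible starting point, Algorithm 1 finds the minimizer in at most $4n\chi\ln(5n\omega^2\chi)$ major iterations.*

*Proof* Let $x^*$ be the minimizer, $E(x):=f(x)-f(x^*)$, and $\mu:=\lambda_{\min}(G)\le1$. Then $\chi=L/\mu$, and

$$-g(y)^T(x^*-y)\ge E(y)+\tfrac12\mu\|x^*-y\|^2.$$

Lemma 2 with $d=\mu(x^*-y)$ therefore gives

$$E(z)\le(1-1/\chi)E(y).\tag{13}$$

For each finite bound $\beta$ of $x_i$ define

$$\tau(i,\beta):=g_i(x^*)(\beta-x_i^*)+\tfrac12(\beta-x_i^*)^2.$$

Both terms are nonnegative. Label a major iteration by $\tau:=\max_{i\in K}\tau(i,\beta_i)$, with $\tau=0$ if $K$ is empty. There are at most $2n$ positive labels.

The value $v(F)$ is the minimum of $f$ on $F$. Replacing $x_K^*$ by $\beta_K$ gives a point of $F$, so (8) implies

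$$E(y)\le v(F)-f(x^*)\le nL\tau.\tag{14}$$

Let $i\in K$ attain $\tau$, and put $\tilde x:=x+p_ie^i\in\mathbf x$. Either $p_i=0$, or $i\in J$ and $\frac12g_i(x)^2\le E(x)$ by (4). In both cases (5) gives

$$|p_i|\le\omega\sqrt{2E(x)},\qquad E(\tilde x)\le(1+\omega)^2E(x).$$

The first term of $\tau(i,\beta_i)$ is at most $g(x^*)^T(\tilde x-x^*)\le E(\tilde x)$. For the second term,

$$|\beta_i-x_i^*|\le|p_i|+\|x-x^*\|\le(1+\omega)\sqrt{2E(x)/\mu}.$$

Hence

$$\tau\le2(1+\omega)^2E(x)/\mu\le5\omega^2E(x)/\mu.\tag{15}$$

Suppose that $t\ge2$ major iterations share a positive label. Apply (14) to the first, (13) to all but the last, and (15) to the last. This gives $1\le5n\omega^2\chi\,(1-1/\chi)^{t-1}$, so $t\le1+\chi\ln(5n\omega^2\chi)$.

If the label is zero, then $y=x^*$ by (14), and at most one more major iteration follows. The total is at most $2+2n(1+\chi\ln(5n\omega^2\chi))$, which is below the stated bound. □

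## 4 Strictly convex programs with linear constraints

Let $H$ be positive definite, $B\in\mathbb R^{m\times n}$, and $T\subseteq\{1,\dots,m\}$. In [10, Sect. 4] the program

$$\min\ c^Tx+\tfrac12x^THx\qquad\text{s.t. }(Bx)_i\ge b_i\ \ (i\in T),\quad(Bx)_i=b_i\ \ (i\notin T)\tag{16}$$

is solved through its dual

$$\min\ \tfrac12(B^Tw-c)^TH^{-1}(B^Tw-c)-b^Tw\qquad\text{s.t. }w_i\ge0\ \ (i\in T).\tag{17}$$

The dual Hessian is singular whenever the rows of $B$ are dependent. This includes every case with $m>n$ and every infeasible case, and [10, Theorem 2] then does not apply.

**Corollary 1** *For fixed $\kappa\ge0$, Algorithm 1 applied to (17) yields either the solution of (16) or a certificate of infeasibility, in $O(3^mm^6\log m)$ iterations.*

*Proof* Apply Theorem 2. If a minimizer $w$ is returned, put $x:=H^{-1}(B^Tw-c)$. The gradient of (17) at $w$ is $Bx-b$, so the Kuhn–Tucker conditions for $w$ are those of (16) for $(x,w)$.

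If a ray with direction $p$ is returned, then $p_i\ge0$ for $i\in T$, $B^Tp=0$, and $b^Tp>0$. A feasible $x$ would give $0\le p^T(Bx-b)=-b^Tp<0$. □

## 5 Examples

### 5.1 An infinite run of the published algorithm

**Proposition 1** *Without (S2), and with $\kappa=\frac12$ and $\delta_1=0$, there is a problem on a compact box in $\mathbb R^4$ on which MINQ8 runs forever and has no Kuhn–Tucker point as an accumulation point. All systems (6) in this run are nonsingular.*

*Proof* The variables are $w\in[-2,100]^2\times[-100,100]$ and $t\in[0,1]$. Put

$$a^0=(9,3,3)^T,\quad a^1=(3,9,-3)^T,\quad u^0=(-2,3,3)^T,\quad u^1=(3,-2,-3)^T,$$

$$f(w,t)=\tfrac12\|w-a^0\|^2+t\,(a^0-a^1)^Tw+200\,t(1-t).$$

Then $f(w,t)=\frac12\|w-a^t\|^2$ for $t\in\{0,1\}$. The problem is invariant under $(w_1,w_2,w_3,t)\mapsto(w_2,w_1,-w_3,1-t)$, which exchanges the superscripts $0$ and $1$. Start at a point with

$$t=0,\qquad w=\xi u^0+\zeta u^1,\qquad-10^{-3}\le\xi<\zeta<0.\tag{18}$$

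Then $\|w\|_\infty\le0.003$ and $f(w,1)-f(w,0)=12(\zeta-\xi)>0$. For such small $w$ and $t\in\{0,1\}$, moving any $w_i$ to a bound increases $f$. So `fixbounds` does nothing.

The test of Sect. 2.2 reads $(\beta_i-a_i^0)^2\le\frac32(w_i-a_i^0)^2$. It holds for $i=1$, since $121<\frac32\cdot8.997^2$, and it fails for $i=2,3$. Thus $I=\{2,3\}$ and $G_{I,I}$ is the identity. Since $m\ge\operatorname{rank}G>2$, `reductionstep` is not called.

The subspace step projects $a^0$ onto the line through $w$ and $u^0$. Put $s:=\zeta/(1-\xi)$. Using $a^0-u^0=11e^1$, $\|u^0\|^2=\|u^1\|^2=22$ and $(u^0)^Tu^1=-21$, we obtain $w'=\xi'u^0+\zeta'u^1$ with

$$\xi'=\frac{s(9+22s)}{22+42s+22s^2},\qquad\zeta'=s(1-\xi')=\frac{s(22+33s)}{22+42s+22s^2}.$$

Since $\xi<s<\xi'<0$, it follows that $\zeta<\zeta'<2\xi'<0$. No new bound is reached, so the iteration is major.

Now $f(w',1)-f(w',0)=12(\zeta'-\xi')<0$. The published `freebounds` therefore searches along $(a^0-w',1)$, with feasible steps $\alpha\in[0,1]$. The second derivative along this direction is within $1$ of $99+108-400$, so the minimum is at an end point. Since $f(a^0,1)=54$ and $f(w',0)<50$, the point does not move.

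The next call of `fixbounds` sets $t=1$, which strictly decreases $f$. After applying the symmetry we are back in (18), with $(\zeta',\xi')$ in place of $(\xi,\zeta)$. Hence the run is infinite and $w\to0$. At both accumulation points $w$ is interior and its gradient is $-a^t\ne0$. □

A positive stopping tolerance does not help here. It only makes the algorithm return a point at which the gradient of the inactive variables has norm close to $\sqrt{99}$.

### 5.2 Regularization and singular systems

Take $G=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $c=0$ and no bounds. For $\delta_1>0$, the regularization in [10] multiplies the diagonal in (6) by $1+\delta_1$. In an eigenbasis of $G$, each of the two search directions then has the form $-(\pi_1x_1,\pi_2x_2)$ with distinct positive $\pi_1,\pi_2$.

If both coordinates are nonzero, the exact step length lies strictly between $1/\pi_1$ and $1/\pi_2$. So both coordinates remain nonzero while $f$ strictly decreases. The run is infinite, and the hypothesis $\delta_1=0$ cannot be dropped even for positive definite $G$.

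Now let $\delta_1=0$ and add the term $(x_3+x_4)^2$ in two more unbounded variables starting at zero, with $m=4$. Then (6) is always singular. If the subspace step is skipped, only `freebounds` acts, and the same argument gives an infinite run. So (S1) cannot be omitted either.

### 5.3 Exponentially many iterations

As in [4], the lower bound comes from imitating the simplex method. MINQ8 frees all violated bounds at once, so we add a variable that makes `fixbounds` undo all but one of these releases.

**Proposition 2** *For every $\kappa\ge0$ and $k\ge1$ there are a positive definite problem with $n=2k+1$ and a starting point for which Algorithm 1 needs at least $2^k$ major iterations.*

*Proof* Consider the Klee–Minty program [11] of maximizing $w_k$ subject to $w_{j-1}/3\le w_j\le1-w_{j-1}/3$ for $1\le j\le k$, where $w_0=0$. Give the slacks of the $j$th pair the indices $2j-1$ and $2j$. In these variables the program is $\min\hat c^Tx$ subject to $Bx=b$, $x\ge0$, where $B$ has full row rank. It is primal and dual nondegenerate.

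The least index rule visits all $2^k$ vertices when it passes from the minimizer of $w_k$ to the maximizer, and likewise in reverse. This follows by induction: on the two facets of the last pair, $w_k$ equals $w_{k-1}/3$ and $1-w_{k-1}/3$, and the rule leaves such a facet only after optimizing over it.

Put

$$\phi(x):=\varepsilon\hat c^Tx+\tfrac12\|Bx-b\|^2+\tfrac12\varepsilon^2\|x\|^2.$$

For a feasible basis $S$, let $x^S$ minimize $\phi$ among the vectors supported on $S$. As $\varepsilon\to0$, the point $x^S$ tends to the vertex and $\nabla\phi(x^S)/\varepsilon$ tends to the reduced costs.

If $j$ has negative reduced cost, the minimizer supported on $S\cup\{j\}$ is $x^S+\vartheta d$, where $d_j=1$ and $d$ tends to the edge direction $d^0$. Among directions with this support and $d_j=1$, the direction $d$ has the least curvature. That curvature is therefore at most $\varepsilon^2\|d^0\|^2$, and $\vartheta\to\infty$.

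Fix $\varepsilon$ so small that the following holds for all such $S$ and $j$. The basic components of $x^S$ are positive, and the nonbasic gradient components have the signs of the reduced costs. The segment from $x^S$ to $x^S+\vartheta d$ leaves the orthant at a point $\hat x$ at which, within $S\cup\{j\}$, only the leaving variable of the simplex pivot vanishes.

With an unbounded variable $s$, and $x\ge0$, define the strictly convex function

$$f(x,s):=\phi(x)+\tfrac12P\Big(\sum_iW^ix_i-s\Big)^2.$$

We choose first $W$ and then $P$ large. Let $X^S$ be $x^S$ extended by the value of $s$ for which the penalty vanishes. Start at $X^S$ for the first basis; this gives a major iteration with $y=X^S$. We claim that if $y=X^S$ with $S$ nonoptimal, the next major iteration has $y=X^{S'}$ for the next basis $S'$.

Let $V:=\{i\mid\nabla_i\phi(x^S)<0\}$, $j:=\min V$, and $a_i:=|\nabla_i\phi(x^S)|/W^i$. Given a small $\theta>0$, choose $W$ so that $\sum_{i\in V\setminus\{j\}}a_i\le\theta a_j$ for all $S$. In the variables $\xi_i:=PW^ix_i$, $i\in V$, with the others fixed,

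$$P\big(f-f(X^S)\big)=-\sum_ia_i\xi_i+\tfrac12\sigma^2+O(\|\xi\|^2/P),\qquad\sigma:=\sum_i\xi_i.$$

As $P\to\infty$, the output of `freebounds` tends to $\xi=\alpha a$, where $\alpha=\sum a_i^2/(\sum a_i)^2=1+O(\theta)$. Then $\sigma=a_j(1+O(\theta))$, also after resetting any $\xi_i$ with $i\ne j$ to zero.

Resetting $\xi_i$ changes the limiting function by $\xi_i(a_i-\sigma+\frac12\xi_i)$. This is negative for $i\ne j$. For $i=j$ it equals $a_j^2(\frac12+O(\theta))$, whereas the best coordinate step for $j$ gains only $O(\theta^2)a_j^2$. The gradient of $f$ is $O(1)$ as $P\to\infty$, so moving a basic variable to zero costs order $P$, while its best coordinate step gains $O(1/P)$. For $\theta$ small in terms of $\kappa$, and $P$ large, `fixbounds` thus resets exactly $V\setminus\{j\}$, and $I$ consists of $S$, $j$ and $s$.

The subspace step starts within $O(1/P)$ of $X^S$ and aims at the extension of $x^S+\vartheta d$. It is stopped near $\hat x$ by the leaving variable alone. There $\sum W^ix_i-s$ is still $O(1/P)$, so the gradient is still $O(1)$. Hence the next `fixbounds` does nothing, $I$ consists of $S'$ and $s$, and the subspace step ends at $X^{S'}$ without reaching a new bound. This proves the claim. □

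### 5.4 Discussion summary

With (S1) and (S2), the hypothesis $\kappa=0$ in [10, Theorem 2] is unnecessary, and positive definiteness can be replaced by boundedness from below or by convexity. The hypothesis $\delta_1=0$ must stay. For convex problems and fixed $\kappa$, Theorem 2 and Proposition 2 show that the worst-case number of iterations is $2^{\Theta(n)}$.

For indefinite problems we prove no iteration bound, and the Kuhn–Tucker point found need not be a local minimizer. If an indefinite objective is unbounded below, Theorem 1 leaves open the possibility of an infinite run with $f\to-\infty$. Our bounds count iterations, not the single moves inside `fixbounds`, and they concern the pseudocode in exact arithmetic, not its MATLAB implementation.
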